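\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Capacity- and Matroid-Constrained Randomized Assortments\\with Balanced Market Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who randomizes over assortments of $n$ products under the multinomial-logit (MNL) model satisfies balanced market share (BMS) if every product that sells at all sells at least $\alpha$ times as much as the best seller. Deng, Li, and Liu gave an FPTAS for revenue maximization when each displayed assortment has at most $K$ products. Capacity constraints and matroids other than the uniform one remained open. We prove three results. First, for every fixed rational $\alpha\in(0,1]$, unless $\mathrm P=\mathrm{NP}$, there is no FPTAS under one capacity constraint, and no PTAS under two capacity constraints or under a transversal matroid. Second, as our main result, we give a deterministic $(1-\eps)$-approximation when each assortment must obey one capacity constraint and a cardinality limit simultaneously. Its running time is $2^{O(\eps^{-2}\log^3(2/\eps))}$ times a fixed polynomial in the input length. Third, we extend the FPTAS to all laminar matroids and give a $2/3$-approximation for every matroid given by an independence oracle. All our algorithms accept $\alpha$ as input, meet BMS and the display constraints exactly, and use at most $n+1$ assortments.
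\end{abstract}

\section{Introduction}\label{sec:intro}

In assortment optimization, a seller with a catalog $N=[n]$ decides which products each customer sees. Product $i$ earns revenue $r_i>0$ and has attractiveness $v_i>0$. Under the multinomial-logit (MNL) model, a customer facing $S\subseteq N$ buys $i\in S$ with probability $v_i/(1+\sum_{j\in S}v_j)$. A policy draws $S$ from a distribution $q$. It generates the sales and revenue
\[
 x_i=\sum_{S\ni i}\frac{q_Sv_i}{1+\sum_{j\in S}v_j},\qquad R(q)=\sum_ir_ix_i.
\]

To keep sales from concentrating on a few products, El Housni, Feng, and Topaloglu~\cite{EFT} proposed \emph{balanced market share} (BMS). For a parameter $\alpha\in(0,1]$, it requires
\[
 x_i=0\quad\text{or}\quad x_i\ge\alpha\max_jx_j\qquad(i\in N).\tag{BMS}
\]
They solved the problem with unrestricted displays and left open the case of a cardinality or capacity constraint on every displayed assortment. Deng, Li, and Liu~\cite{DLL} settled the cardinality case by proving NP-hardness and giving a fully polynomial-time approximation scheme (FPTAS). They asked what happens beyond the uniform matroid.

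We settle the capacity case. Product $i$ occupies space $c_i$ on a shelf or page of size $C$, and we keep the cardinality limit as well:
\[
 q_S>0\quad\Longrightarrow\quad \sum_{i\in S}c_i\le C\ \text{ and }\ |S|\le K.\tag{CC}
\]
The method of~\cite{DLL} rests on the fact that one inequality, together with coordinate bounds, describes the inclusion probabilities of a random set of size at most $K$. Under (CC), these probabilities range over the integer hull of a knapsack problem, over which even linear optimization is NP-hard. The expected-size inequality is not a substitute. Two products of size $0.51C$ can never be displayed together, although that inequality lets each appear $98\%$ of the time.

Our first theorem shows that the guarantee of~\cite{DLL} cannot be carried over unchanged.

\begin{theorem}[Limits of approximation]\label{thm:hard}
There is an absolute constant $\xi>0$ such that, for every fixed rational $\alpha\in(0,1]$, the following hold unless $\mathrm P=\mathrm{NP}$.
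\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Randomized BMS with one capacity constraint on each assortment has no FPTAS.
\item With two capacity constraints, it has no polynomial-time $(1-\xi)$-approximation.
\item With a transversal matroid constraint, it has no polynomial-time $(1-\xi)$-approximation.
\end{enumerate}
\end{theorem}

Our main theorem gives an efficient polynomial-time approximation scheme (EPTAS) for (CC). By Theorem~\ref{thm:hard}, unless $\mathrm P=\mathrm{NP}$, its dependence on $1/\eps$ cannot be made polynomial, and the cardinality limit cannot be replaced by a second capacity.

\begin{theorem}[Exact-feasibility EPTAS]\label{thm:eptas}
There is a deterministic algorithm that, given an instance with constraint \textup{(CC)} and a rational $\eps\in(0,1)$, returns a rational policy with revenue at least $(1-\eps)\OPT$. The policy satisfies \textup{(BMS)} and \textup{(CC)} exactly and uses at most $n+1$ assortments. The running time is $2^{O(\eps^{-2}\log^3(2/\eps))}$ times a fixed polynomial in the input length.
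\end{theorem}

The last theorem treats matroids. Its first part covers nested category limits and contains the FPTAS of~\cite{DLL} as the case of one category.

\begin{theorem}[Matroid constraints]\label{thm:matroid}
Suppose that every displayed assortment must be independent in a matroid.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For a laminar matroid given by its laminar family and limits, there is an FPTAS.
\item For any matroid given by an independence oracle, there is a polynomial-time $2/3$-approximation.
\end{enumerate}
Both algorithms are deterministic and return a rational policy that satisfies \textup{(BMS)} exactly and uses at most $n+1$ independent sets.
\end{theorem}

The algorithms use the scale invariance of BMS. Let $P$ be the convex hull of the feasible assortments. Once the sales scale and a revenue target are fixed, we must maximize a linear profit over vectors $z\in P$ in which each $z_i$ is either zero or between a floor and a cap. It suffices to find such a vector in a dilation $(1+\theta)P$. Shrinking it back into $P$ preserves balance and costs a factor $1+\theta$.

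Theorem~\ref{thm:eptas} is built on an exchange lemma. In each realized assortment, we hand the space of some products to others with a better size-to-profit ratio. The capacity is never exceeded, and a small excess in cardinality is removed by subsampling. We apply the lemma twice. For products with high floors, it shows that the active set can be taken from a list whose length depends only on $\eps$. For products with low floors, it rounds a linear program that ignores those floors. For Theorem~\ref{thm:matroid}(b), the partially filled coordinates of a greedy solution form an independent set, so they can be rounded with one common threshold. For Theorem~\ref{thm:hard}, two anchor products fix both ends of the range of sales, which lets the reductions work for every $\alpha$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:band} reduces it to a linear problem on one balance band. Sections~\ref{sec:hard}, \ref{sec:eptas}, and~\ref{sec:matroid} prove the three theorems in order, and Section~\ref{sec:conclusion} states what remains open. The appendix shows that $2/3$ is tight for our matroid relaxation.

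\section{Related work}\label{sec:related}

The closest work is that of Deng, Li, and Liu~\cite{DLL}. We take from it the denominator tilt, the geometric search over the sales scale and the revenue target, and the idea of an anchor product. El Housni, Feng, and Topaloglu~\cite{EFT} handle general constraints on the union of all displayed assortments. That is a different model, since it does not let the seller rotate a large catalog through a small display. Chen, Golrezaei, and Susan~\cite{CGS} optimize over randomized assortments subject to linear fairness constraints. Their feasible region is convex, whereas the option of zero sales makes the BMS region nonconvex.

Without balance, capacitated MNL assortment optimization has an FPTAS~\cite{DGZ}. Linear optimization has a PTAS under two knapsack constraints~\cite{FC} and is solvable exactly over a matroid. The barriers in Theorem~\ref{thm:hard} therefore come from combining balance with the display constraint. Our capacity problem also resembles preemptive scheduling, with products as jobs and inclusion probabilities as durations. Jansen and Porkolab~\cite{JP} give approximation schemes for the makespan when all jobs must be scheduled. Here the jobs must also be selected.

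Several of our tools are classical. Guessing the profit of each item class and taking its smallest items follows Chekuri and Khanna~\cite{CK}. Placing items in the space of larger ones goes back to linear grouping~\cite{FL}. Solving a configuration linear program by approximate dual separation is due to Karmarkar and Karp~\cite{KK}, and is applied to assortments in~\cite{CGS}. Our capacity reductions use the digit encoding of three-dimensional matching from~\cite{GJ} and a complementary second coordinate as in~\cite{Woeginger}. The new steps are the exchange lemma with its two applications, the threshold rounding for matroids, and the gap analysis for randomized balanced policies.

\section{Model and optimization problem}\label{sec:model}

For a vector $g$, write $g(S)=\sum_{i\in S}g_i$, and let $\one_S$ be the incidence vector of $S$. The feasible assortments form a family $\cF\subseteq2^N$ that is closed under taking subsets and contains every singleton. The goal is to approximate
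\[
 \OPT=\max\{R(q):q\text{ is a distribution on }\cF\text{ satisfying (BMS)}\}.
\]
All numerical data are rationals encoded in binary.

A \emph{capacity constraint} is $c(S)\le C$, where $C>0$ and $0\le c_i\le C$. In (CC) we have $K\in[n]$, and $K=n$ gives the pure capacity model. A \emph{laminar matroid} is given by constraints $|S\cap L|\le K_L$ with positive integer limits, where any two of the sets $L$ are nested or disjoint. A \emph{transversal matroid} is given by a set of slots and a list of compatible slots for each product. A set is feasible if its products can be assigned to distinct compatible slots.

Let $P=\operatorname{conv}\{\one_S:S\in\cF\}$. If $0\le z\le z'\in P$, then $z\in P$. A \emph{certificate} for $z\in P$ is an explicit list of feasible sets with rational weights $\lambda_S\ge0$ such that $\sum_S\lambda_S\le1$ and $\sum_S\lambda_S\one_S\ge z$.

\section{Reduction to a single balance band}\label{sec:band}

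This section adapts the reformulation of~\cite{DLL} to an arbitrary family $\cF$. For $w\in\mathbb R_+^N$, write $w/v=(w_i/v_i)_{i\in N}$ and
\[
 F(w)=\frac{\sum_ir_iw_i}{1+w(N)}.
\]
Call $w$ \emph{balanced} if each positive coordinate is at least $\alpha\max_jw_j$.

\begin{lemma}[Denominator tilt]\label{lem:tilt}
We have $\OPT=\max\{F(w):w\text{ balanced},\ w/v\in P\}$. Given a balanced rational $w$ and a certificate for $w/v\in P$, one can construct in polynomial time a feasible rational policy with revenue $F(w)$ on at most $n+1$ assortments.
\end{lemma}

\begin{proof}
Given $q$, let $x_0=\sum_Sq_S/(1+v(S))$ and $w=x/x_0$. The numbers $\lambda_S=q_S/(x_0(1+v(S)))$ sum to one and satisfy $\sum_S\lambda_S\one_S=w/v$. Conversely, any such convex combination defines a policy $q_S=\lambda_S(1+v(S))/(1+w(N))$. In both directions $x=w/(1+w(N))$, so balance and revenue correspond.

Given a certificate, remove the excess coverage of each product by deleting it from listed sets, splitting at most one weight per product. Put the remaining weight on $\emptyset$. A basic solution of the resulting $n+1$ equations uses at most $n+1$ sets.
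\end{proof}

For $\rho\ge0$ and $\beta\in[0,1]$,
\begin{equation}\label{eq:lin}
 \sum_i(r_i-\rho)w_i\ge\beta\rho\quad\Longrightarrow\quad F(w)\ge\beta\rho,
\end{equation}
because the hypothesis gives $\sum_ir_iw_i\ge\rho(\beta+w(N))$. For $\beta=1$ the converse holds as well.

In the approximation schemes we may assume that $1/\eps$ is an integer larger than a suitable absolute constant. A \emph{band instance} consists of a subset of the products, with $\cF$ restricted to it. Each product has a profit $p_i>0$, a floor $\ell_i\in(0,1]$ that is an integer power of $1+\eps$, and a cap $u_i=\min\{1,\ell_i/\alpha\}$. A \emph{band vector} satisfies $z_i\in\{0\}\cup[\ell_i,u_i]$ for all $i$. Let $V$ be the maximum of $p\cdot z$ over band vectors in $P$. Since singletons are feasible,
\begin{equation}\label{eq:pi}
 \pi\le V\le n\pi,\qquad\text{where }\pi=\max_ip_iu_i.
\end{equation}
A \emph{$\beta$-solution} is a vector $sy$, where $y$ is a band vector and $s\in(0,1]$, that has profit at least $\beta V$ and comes with a certificate for $sy\in P$. The vector $y$ itself need not lie in $P$.

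\begin{lemma}[Band reduction]\label{lem:band}
In time polynomial in the input length and $1/\eps$, one can list band instances such that, for any $\beta\in(0,1]$, $\beta$-solutions to all of them yield a feasible policy on at most $n+1$ assortments with revenue at least $\beta(1-3\eps)\OPT$.
\end{lemma}

\begin{proof}
Round each $v_i$ down to a power $\hat v_i$ of $1+\eps$. Let $\tau$ range over the powers of $1+\eps$ in $[\alpha v_{\min}/(4n),\alpha v_{\max}]$. Let $\rho$ range over the geometric grid of ratio $1+\eps$ from the best singleton revenue up to $\max_ir_i$. For each pair $(\tau,\rho)$, keep the products with $\hat v_i\ge\tau$ and $r_i>\rho$, skipping the pair if there are none. Put
\[
 \ell_i=\tau/\hat v_i,\qquad p_i=(r_i-\rho)\hat v_i.
\]
A $\beta$-solution $sy$ defines $w_i=s\hat v_iy_i$. The positive coordinates of $w$ lie in $[s\tau,s\tau/\alpha]$, and $w/v\le sy$. Thus Lemma~\ref{lem:tilt} implements $w$. We return the best of these policies.

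Let $w^*$ be optimal and let $\tau^*=\alpha\max_iw_i^*$. We have $\sum_iw^*_i/v_i\ge1$, since otherwise $w^*$ could be scaled up, increasing $F$. Hence $\alpha v_{\min}/n\le\tau^*\le\alpha v_{\max}$. Choose grid points with
\[
 (1+\eps)^{-2}<\tau/\tau^*\le(1+\eps)^{-1},\qquad \OPT/(1+\eps)<\rho\le\OPT.
\]
Set $z_i=(\tau/\tau^*)w_i^*/\hat v_i$ if $r_i>\rho$, and $z_i=0$ otherwise. Then $z\le w^*/v$, so $z\in P$. Each positive $z_i$ lies in $[\tau/\hat v_i,\tau/(\alpha\hat v_i)]$ and is at most one. So $z$ is a band vector of this instance, and $F(w^*)\ge\rho$ gives $V\ge p\cdot z\ge\rho/(1+\eps)^2$. By \eqref{eq:lin}, the policy for this pair earns at least $\beta\OPT/(1+\eps)^3$.
\end{proof}

\section{Limits of approximation}\label{sec:hard}

An instance of three-dimensional matching has three disjoint sides of $m$ elements each, and a set of triples with one element from each side. Let $\nu$ be the maximum number of disjoint triples. We use the following theorem of Petrank~\cite{Petrank}. There are constants $d_0\in\mathbb N$ and $\beta_0\in(0,1)$ such that it is NP-hard to distinguish $\nu=m$ from $\nu\le(1-\beta_0)m$, even if each element lies in at most $d_0$ triples.

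\subsection{Two anchors fix the scale}

Consider a family $\cF_0$ with polytope $P_0$, and positive rationals $b_i,p_i$ for its products. For $\tau>0$, define
\[
 V(\tau)=\max\{p\cdot z:z\in P_0,\ z_i\in\{0\}\cup[\tau b_i,\tau b_i/\alpha]\text{ for all }i\}.
\]

\begin{lemma}[Anchoring]\label{lem:anchor}
Let $0<\Delta\le H\le U$ be rationals with $p(S)\le U$ for all $S\in\cF_0$. Extend $\cF_0$ by two products that may be added to any feasible set. One can construct in polynomial time a BMS instance on this family for which any $(1-\Delta/(100U))$-approximation distinguishes
\[
 V(1)\ge H\qquad\text{from}\qquad V(\tau)\le H-\Delta\ \text{ for all }\tau\in[23/24,1].
\]
\end{lemma}

\begin{proof}
Call the new products $\star$ and $\diamond$, and put $\zeta=\Delta/(100U)$. Set
\[
 v_i=\kappa/b_i,\qquad v_\star=\kappa,\qquad v_\diamond=\kappa/\alpha,\qquad p_\star=p_\diamond=24U,
\]
where $\kappa$ is chosen to make the total attractiveness equal to $\zeta$. Give every product the revenue $r_i=p_i/v_i$. For $z=w/v\in P$, we then have $(1-\zeta)\,p\cdot z\le F(w)\le p\cdot z$.

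In the first case, extend a maximizer for $V(1)$ by $z_\star=z_\diamond=1$. All positive $w_i$ lie in $[\kappa,\kappa/\alpha]$, so $w$ is balanced. The approximation therefore earns at least
\[
 (1-\zeta)^2(48U+H)\ge48U+H-0.98\Delta.
\]

In the second case, take any feasible $w\ne0$ and put $\tau=\alpha\max_iw_i/\kappa$. The original products contribute at most $V(\tau)\le U$ to $p\cdot z$. If $z_\star=0$, then $p\cdot z\le25U$. Otherwise $z_\diamond\le\tau\le z_\star\le1$. If $\tau<23/24$, this gives $p\cdot z\le24U+23U+U=48U$. If $\tau\ge23/24$, it gives $p\cdot z\le48U+H-\Delta$. Hence $\OPT\le48U+H-\Delta$.
\end{proof}

Under capacity constraints the anchors have size zero. In a transversal matroid each receives a private slot.

\subsection{Capacity constraints}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\textup{(a)} and \textup{(b)}]
Create a product for every element and every triple. Put $Z=10m$ and $G=Z^7$. Element $j\in[m]$ of side $k\in\{1,2,3\}$ and triple $(j_1,j_2,j_3)$ receive, respectively, the codes
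\[
 s=jZ^{k-1}+Z^{k+2}\qquad\text{and}\qquad s=\sum_{k=1}^3(m-j_k)Z^{k-1}+Z^6.
\]
Let $s^*=m(1+Z+Z^2)+Z^3+Z^4+Z^5+Z^6$. All these numbers are below $2Z^6\le G/5$. For a triple $t$, let $S_t$ consist of $t$ and its three elements, and call these sets \emph{perfect}. Adding four codes in base $Z$ produces no carries. Comparing digits shows that four codes sum to $s^*$ exactly when they form a perfect set.

For (a), use $c_i=G+s_i$ and $C=4G+s^*$, with $p=c$ and $H=U=C$. Five products never fit, and three have total size below $C$. For (b), add the constraint with $c_i'=G-s_i$ and $C'=4G-s^*$, and take $p_i=1$ and $H=U=4$. Four products satisfy both constraints only if their codes sum to $s^*$. In both constructions, feasible sets have at most four products, perfect sets are feasible and have profit $U$, and all other feasible sets have profit at most $U-1$.

Set $b_i=\alpha/m$ for elements and $b_t=1/m$ for triples. If $\nu=m$, choose a uniformly random triple $t$ of a perfect matching and display $S_t$. Every positive marginal is $1/m$, so $V(1)=H$.

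Now suppose $\nu\le(1-\beta_0)m$. Let the convex combination $z=\sum_S\lambda_S\one_S$ be feasible for $V(\tau)$, where $\tau\in[23/24,1]$. Write $\lambda_t=\lambda_{S_t}$, and let $\mu=1-\sum_t\lambda_t$ be the probability of an imperfect set. Each element has marginal at most $1/m$. Hence the triples with $\lambda_t>1/(2m)$ are disjoint, and their weights sum to at most $\nu/m$.

If $0<\lambda_t\le1/(2m)$, then $z_t\ge3/(4m)$, so $\lambda_t\le2(z_t-\lambda_t)$. The difference $z_t-\lambda_t$ is the probability that $t$ appears in an imperfect set. These differences sum to at most $4\mu$. Therefore
\[
 1-\mu\le\nu/m+8\mu,
\]
which gives $\mu\ge\beta_0/9$ and $V(\tau)\le H-\beta_0/9$.

Apply Lemma~\ref{lem:anchor} with $\Delta=\beta_0/9$. In (a), $\Delta/U=\Omega(m^{-7})$, so an FPTAS would distinguish the two cases in polynomial time. In (b), $\Delta/U$ is an absolute constant.
\end{proof}

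\subsection{Transversal matroids}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\textup{(c)}]
Use the same products, and create one slot per element. An element is compatible only with its own slot, and a triple with the slots of its three elements. Put $W=24d_0$. Elements have $b_j=2\alpha/3$ and $p_j=W$, while triples have $b_t=p_t=1$. Take
\[
 U=3mW,\qquad H=2mW+m,\qquad\Delta=\beta_0m.
\]
If $\nu=m$, place each triple of a perfect matching in a uniformly random one of its slots, and fill the other two slots with their elements. Matched triples have marginal $1$ and elements have marginal $2/3$. Thus $V(1)\ge H$.

Conversely, let $z$ be feasible for $V(\tau)$ with $\tau\in[23/24,1]$. Realize $z$ by a random feasible set together with an assignment to slots. For each element put $e_j=2/3-z_j\ge0$, and call its slot \emph{good} if $e_j\le1/24$. A good slot is occupied by a triple with probability at most $1-z_j\le9/24$.

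A triple with $z_t>0$ and three good slots therefore occupies each of them with probability at least $23/24-18/24=5/24$. Two such triples cannot share a slot, so there are at most $\nu$ of them. At most $24\sum_je_j$ slots are not good, and they meet at most $W\sum_je_j$ triples. Consequently,
\[
 p\cdot z\le W\Bigl(2m-\sum_je_j\Bigr)+\nu+W\sum_je_j=2mW+\nu.
\]
This is at most $H-\Delta$ when $\nu\le(1-\beta_0)m$. Since $\Delta/U$ is an absolute constant, Lemma~\ref{lem:anchor} completes the proof.
\end{proof}

\section{An exact-feasibility EPTAS}\label{sec:eptas}

Fix a band instance under (CC), with sizes scaled so that $C=1$. We first group the products and prove the exchange lemma. We then treat high and low floors separately and join the two steps through a linear program. Put
\[
 \gamma=\eps^4,\qquad\delta=\eps^7,\qquad\eta=\eps^{12}.
\]

\subsection{Classes and the exchange lemma}\label{sec:classes}

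Round the profits down to powers of $1+\eps$, and let $V$ and $\pi$ now refer to the rounded profits. For each power of $1+\eps$ in $[\pi,(1+\eps)n\pi]$, we run one trial in which all profits are divided by that power. In every trial $p_iu_i\le1$ for all $i$. By \eqref{eq:pi}, one trial has $1-\eps\le V\le1$; call it the \emph{correct} trial.

Delete all products with $p_i<\eps/K$. Since $z(N)\le K$ on $P$, this costs at most $\eps$. In the correct trial there remains a band vector $z^*\in P$ with
\begin{equation}\label{eq:zstar}
 1-2\eps\le p\cdot z^*\le1.
\end{equation}

Call a product \emph{fine} if $1/(\eta K)\le p_i\le\eta$; this interval may be empty. If a product is not fine and $p_i\le1/\delta$, then
\begin{equation}\label{eq:values}
 p_i\in[\eps/K,\,1/(\eta K))\cup(\eta,\,1/\delta].
\end{equation}
These two intervals contain only $O(\eps^{-1}\log(1/\eps))$ powers of $1+\eps$, whatever the value of $K$.

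A \emph{class} is either a set of fine products (a \emph{fine class}) or a set of non-fine products of equal profit (a \emph{uniform class}). We order each class by nondecreasing $c_i/p_i$, breaking ties by index. We also define $\sigma_i=\max\{c_i,1/K\}\le1$. Every feasible set has $\sigma(S)\le2$, and every set with $\sigma(S)\le1$ is feasible.

\begin{lemma}[One-constraint rounding]\label{lem:sample}
Let $Y$ be a nonempty set of products and let $f\in[0,1]^Y$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item There is a random set $R\subseteq Y$ with marginals $f$ such that always $p(R)\le p\cdot f+\max_{i\in Y}p_i$. If the profits on $Y$ are equal, then also $|R|\le\lceil f(Y)\rceil$.
\item If $\sigma\cdot f\le1$, then $f/2\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a positive vector $g$, write $f$ as a convex combination of vertices of the polytope $\{f'\in[0,1]^Y:g\cdot f'\le g\cdot f\}$. Each vertex has at most one fractional coordinate. For (a), take $g=p$, draw a vertex, and round that coordinate at random, preserving its mean. For (b), take $g=\sigma$. Each vertex is dominated by $\one_S+\one_{\{i\}}$ for some product $i$ and some set $S$ with $\sigma(S)\le1$.
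\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $z\in P$, and let $C_1,C_2,\ldots$ be disjoint classes. Let $X_k,Y_k\subseteq C_k$ be disjoint sets such that all of $Y_k$ precedes all of $X_k$. Put $X=\bigcup_kX_k$, $Y=\bigcup_kY_k$, and
\[
 \Lambda_k=\sum_{i\in X_k}p_iz_i,\qquad M_k=\max_{S\in\cF}p(S\cap X_k).
\]
Let $a_i\ge0$ for $i\in Y$. Suppose that $p(S\cap X)\le1/\delta$ for every $S\in\cF$, and that whenever $Y_k\ne\emptyset$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\Lambda_k>0$, and $\Lambda_k\ge\eta/\eps$ if $C_k$ is fine;
\item $\sum_{i\in Y_k}p_ia_i\le\Lambda_k$;
\item $a_iM_k\le\Lambda_k$ and $z_iM_k\le\eps\Lambda_k$ for all $i\in Y_k$.
\end{enumerate}
Let $z'$ equal $0$ on $X$, $z+a$ on $Y$, and $z$ elsewhere. Then $(1-3\eps)z'\in P$.
\end{lemma}

\begin{proof}
Draw a feasible set $S$ with marginals $z$. If $Y_k=\emptyset$, put $R_k=\emptyset$. Otherwise let $L_k=p(S\cap X_k)$, so that $\mathbb EL_k=\Lambda_k$. Let $\eta_k=\eta$ for a fine class and $\eta_k=0$ for a uniform class. Conditionally on $S$, use Lemma~\ref{lem:sample}(a) to draw $R_k\subseteq Y_k$ with marginals
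\[
 f_i=\frac{a_i\max\{0,L_k-\eta_k\}}{\Lambda_k}.
\]
By (iii), these are at most one. By (ii), $p\cdot f\le\max\{0,L_k-\eta_k\}$.

We claim that $p(R_k)\le p(S\cap X_k)$ always. In a fine class, either $L_k\le\eta$ and $R_k$ is empty, or $p(R_k)\le p\cdot f+\eta\le L_k$. In a uniform class, $f(Y_k)$ is at most the integer $|S\cap X_k|$, and hence so is $|R_k|$.

Let $S'=(S\setminus X)\cup\bigcup_kR_k$. No ratio $c_i/p_i$ on $Y_k$ exceeds any ratio on $X_k$. The claim thus gives $c(R_k)\le c(S\cap X_k)$, and so $c(S')\le1$. Uniform classes do not increase the cardinality. Fine products have profit at least $1/(\eta K)$, so fine classes add at most
\[
 \eta K\,p(S\cap X)\le\eta K/\delta\le\eps K
\]
products. A uniformly random subset of $S'$ of size $\min\{K,|S'|\}$ is therefore feasible. It retains each member of $S'$ with probability at least $1/(1+\eps)$.

For $i\in Y_k$, condition (i) gives $\Pr(i\in R_k)\ge a_i(1-\eta_k/\Lambda_k)\ge(1-\eps)a_i$. Condition (iii) gives $\Pr(i\in S\cap R_k)\le z_ia_iM_k/\Lambda_k\le\eps a_i$. Hence
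\[
 \Pr(i\in S')\ge z_i+(1-2\eps)a_i.
\]
Products outside $X\cup Y$ belong to $S'$ with probability $z_i$. The final feasible set has marginals at least $\frac{1-2\eps}{1+\eps}z'\ge(1-3\eps)z'$.
\end{proof}

\subsection{A short list for high floors}

Call a product \emph{heavy} if $\ell_i\ge\delta$, and \emph{light} otherwise.

\begin{lemma}[Heavy supports]\label{lem:heavy}
In each trial one can list $2^{O(\eps^{-2}\log^3(1/\eps))}$ sets of heavy products, in polynomial time per set. In the correct trial, some listed set is the set of heavy products in the support of a band vector $z'$ with
\[
 (1-3\eps)z'\in P,\qquad 1-5\eps\le p\cdot z'\le1.
\]
\end{lemma}

\begin{proof}
Heavy products have $p_i\le1/\delta$ and only $O(\eps^{-1}\log(1/\eps))$ distinct floors. Split the heavy products of each floor into one fine class and one uniform class per remaining profit. By \eqref{eq:values}, the number of classes is $O(\eps^{-2}\log^2(1/\eps))$, which is at most $\eps^{-3}$.

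For each class $C_k$, choose a multiple $h_k$ of $\gamma$ with $0\le h_k\le\min\{1/\delta,p(C_k)\}$. Let $B_k$ be the shortest prefix of $C_k$ with $p(B_k)\ge h_k$, and list $\bigcup_kB_k$. There are at most $\eps^{-11}+1$ choices per class, which gives the stated bound.

In the correct trial, put $A_k=C_k\cap\supp(z^*)$. By \eqref{eq:zstar}, $\sum_kp(A_k)\le1/\delta$. Consider the choice
\[
 h_k=\gamma\max\{0,\lfloor p(A_k)/\gamma\rfloor-2\}.
\]
It satisfies $p(B_k)\ge h_k\ge p(A_k)-3\gamma$. If $h_k=0$, then $B_k$ is empty. Otherwise $h_k\le p(A_k)-2\gamma$. In a uniform class this implies $|B_k|\le|A_k|$. In a fine class it implies $p(B_k)\le h_k+\eta\le p(A_k)-\gamma$.

Set $X_k=A_k\setminus B_k$ and $Y_k=B_k\setminus A_k$. Then $Y_k$ precedes $X_k$, and
\begin{equation}\label{eq:diff}
 0\le p(X_k)-p(Y_k)\le3\gamma.
\end{equation}
Moreover, $p(X_k)\ge\gamma$ if $C_k$ is fine and $Y_k\ne\emptyset$.

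If $X_k$ is empty, then so is $Y_k$. Otherwise let $\bar z_k=\Lambda_k/p(X_k)$ be the profit-weighted average of $z^*$ on $X_k$, and put $a_i=\bar z_k$ for $i\in Y_k$. All products of $C_k$ have the same floor and cap, and $\bar z_k$ lies between them.

We check Lemma~\ref{lem:exchange} with $z=z^*$. We have $p(X)\le1/\delta$. Condition (i) follows from $\Lambda_k\ge\delta p(X_k)$ and $\delta\gamma=\eta/\eps$. Condition (ii) follows from \eqref{eq:diff}. Condition (iii) holds because $M_k\le p(X_k)$ and $z^*$ vanishes on $Y_k$.

The resulting $z'$ is a band vector whose heavy support is $\bigcup_kB_k$. A class with $X_k\neq\emptyset$ loses profit $\bar z_k(p(X_k)-p(Y_k))\in[0,3\gamma]$, and the other classes are unchanged. The total loss is at most $3\gamma\eps^{-3}=3\eps$.
\end{proof}

\subsection{Rounding low floors}

\begin{lemma}[Light rounding]\label{lem:light}
Let $z\in P$ be rational with $p\cdot z\le1$. Let $D$ be a set of products with rational targets $t_i$ such that $z_i<t_i\le\delta$. In polynomial time one can compute a vector $z'$ that agrees with $z$ outside $D$ and satisfies
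\[
 z_i'\in\{0,t_i\}\quad(i\in D),\qquad(1-7\eps)z'\in P,\qquad p\cdot z'\ge p\cdot z-2\eps.
\]
\end{lemma}

\begin{proof}
Let $D_0=\{i\in D:p_i>\sigma_i/\eps\}$. Choose an inclusion-minimal set $B_0\subseteq D_0$ with
\[
 \sum_{i\in B_0}p_it_i\ge\sum_{i\in D_0}p_iz_i,
\]
and let $g$ equal $t$ on $B_0$ and zero elsewhere. If $B_0$ is nonempty, deleting any one of its products brings $p\cdot g$ below one. Hence $\sigma\cdot g\le\eps+\delta\le2\eps$. Also $g_i\le2\eps$ for all $i$. Lemma~\ref{lem:sample}(b), applied to $g/(2\eps)$, gives $g\in4\eps P$.

On $D\setminus D_0$ we have $p_i\le\sigma_i/\eps\le1/\eps$. Thus
\begin{equation}\label{eq:bounded}
 p(S\cap(D\setminus D_0))\le2/\eps\le1/\delta\qquad(S\in\cF).
\end{equation}
Split $D\setminus D_0$ into one fine class and one uniform class per remaining profit. By \eqref{eq:values}, there are at most $\eps^{-3}$ classes. For a class $C_k$, put $T_k=\sum_{i\in C_k}p_iz_i$. If $T_k<\gamma$, let $Y_k=\emptyset$. Otherwise let $Y_k$ be the longest prefix with
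\[
 \sum_{i\in Y_k}p_it_i\le T_k-\gamma.
\]
This prefix is proper because $t>z$ on $D$, and each term satisfies $p_it_i\le\delta/\eps\le\gamma$. In both cases, therefore,
\begin{equation}\label{eq:lightloss}
 \sum_{i\in Y_k}p_it_i\ge T_k-2\gamma.
\end{equation}

Put $X_k=C_k\setminus Y_k$ and $a_i=t_i-z_i$ on $Y_k$. Apply Lemma~\ref{lem:exchange} to the vector $z$ with its coordinates in $D_0$ set to zero. If $Y_k\ne\emptyset$, then
\[
 0\le\sum_{i\in Y_k}p_ia_i\le T_k-\gamma-\sum_{i\in Y_k}p_iz_i=\Lambda_k-\gamma,
\]
which proves (i) and (ii). By \eqref{eq:bounded}, both $a_iM_k$ and $z_iM_k$ are at most $2\delta/\eps\le\eps\gamma\le\eps\Lambda_k$, which proves (iii).

We obtain a vector $\tilde z\in(1-3\eps)^{-1}P$. Let $z'=\tilde z+g$. By convexity,
\[
 z'\in\Bigl(\frac1{1-3\eps}+4\eps\Bigr)P\subseteq\frac1{1-7\eps}P.
\]
No profit is lost on $D_0$. By \eqref{eq:lightloss}, at most $2\gamma\eps^{-3}=2\eps$ is lost elsewhere.
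\end{proof}

\subsection{Certificates and the EPTAS}

The random sets above serve only to prove membership in $P$. The algorithm obtains certificates deterministically by the standard method of approximate separation~\cite{KK}. We use the FPTAS of Caprara, Kellerer, Pferschy, and Pisinger~\cite{CKPP} for maximizing $y(S)$ subject to $c(S)\le1$ and $|S|\le K$, where $y\ge0$.

\begin{lemma}[Approximate feasibility]\label{lem:oracle}
Let $Q=\{z\ge0:Az\ge b\}$ be given by rational data. In time polynomial in the input length and $1/\eps$, one can either conclude correctly that $Q\cap P=\emptyset$, or find $z\in Q$ and a certificate for $(1-\eps)z\in P$.
\end{lemma}

\begin{proof}
Consider the dual pair
\begin{align*}
 &\min\Bigl\{\sum_{S\in\cF}\lambda_S:\ \sum_{S\in\cF}\lambda_S\one_S\ge z,\ Az\ge b,\ \lambda,z\ge0\Bigr\},\\
 &\max\bigl\{b\cdot\mu:\ A^\top\mu\le y,\ y(S)\le1\ (S\in\cF),\ \mu,y\ge0\bigr\}.
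\end{align*}
Run the ellipsoid method for rational polyhedra~\cite{GLS} on the dual constraints together with $b\cdot\mu\ge1/(1-\eps)$. At a query point, first check all constraints other than $y(S)\le1$. If they hold, run the knapsack FPTAS with ratio $1-\eps/2$. If it finds a set with $y(S)>1$, use that constraint as a cut. Otherwise stop and report $Q\cap P=\emptyset$. This is correct, since any $z\in Q\cap P$ would give
\[
 \frac1{1-\eps}\le b\cdot\mu\le y\cdot z\le\max_{S\in\cF}y(S)\le\frac1{1-\eps/2}.
\]

If we never stop in this way, the method ends after polynomially many cuts, and the system restricted to these cuts is infeasible. The restricted dual contains the origin, so its value is finite and below $1/(1-\eps)$. Solve the corresponding polynomial-size primal. Its solution $(\lambda,z)$ has $z\in Q$, and $(1-\eps)\lambda$ is the required certificate.
\end{proof}

For a set $B$ of heavy products, let $Q_B$ consist of the vectors $y$ with $1-5\eps\le p\cdot y\le1$ and
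\[
 \ell_i\le y_i\le u_i\ \ (i\in B),\qquad y_i=0\ \ (i\notin B\text{ heavy}),\qquad0\le y_i\le u_i\ \ (i\text{ light}).
\]

\begin{algorithm}[H]
\small
\caption{Solving a band instance under capacity and cardinality constraints}
\label{alg:eptas}
\begin{algorithmic}[1]
\For{each trial of Section~\ref{sec:classes} and each set $B$ listed by Lemma~\ref{lem:heavy}}
 \State Apply Lemma~\ref{lem:oracle} to $(1-3\eps)Q_B$. If it reports an empty intersection, skip $B$.
 \State Otherwise obtain $y\in Q_B$ with $z:=(1-4\eps)y\in P$.
 \State Compute $z'$ by Lemma~\ref{lem:light}, with $D=\{i:0<y_i<\ell_i\}$ and $t_i=(1-4\eps)\ell_i$.
 \State Apply Lemma~\ref{lem:oracle} to the single point $(1-7\eps)z'$.
 \State Record $(1-8\eps)z'$ with the resulting certificate.
\EndFor
\State \Return the recorded vector with the largest original profit.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:eptas}]
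In Algorithm~\ref{alg:eptas}, we have $z\in P$ because $(1-\eps)(1-3\eps)\ge1-4\eps$. The set $D$ contains only light products, so Lemma~\ref{lem:light} applies. It guarantees $(1-7\eps)z'\in P$, so the second call to Lemma~\ref{lem:oracle} returns a certificate. The vector $z'/(1-4\eps)$ is a band vector. Thus every recorded vector is a certified multiple of a band vector.

In the correct trial, Lemma~\ref{lem:heavy} provides a set $B$ for which $(1-3\eps)Q_B$ meets $P$. This set is not skipped, and its recorded vector has profit at least
\[
 (1-8\eps)\bigl((1-4\eps)(1-5\eps)-2\eps\bigr)\ge1-19\eps\ge(1-19\eps)V.
\]
Allowing for the initial rounding of profits, the algorithm returns a $(1-20\eps)$-solution. Lemma~\ref{lem:band} then gives an exactly feasible policy on at most $n+1$ assortments with revenue at least $(1-23\eps)\OPT$.

The number of band instances, the number of trials, all encoding lengths, and the work per set $B$ are polynomial in the input length and $1/\eps$. Each trial has $2^{O(\eps^{-2}\log^3(1/\eps))}$ sets $B$. Decreasing $\eps$ by a constant factor proves the theorem.
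\end{proof}

\section{Matroid constraints}\label{sec:matroid}

For a matroid with rank function $\operatorname{rk}$, we have $P=\{z\ge0:z(T)\le\operatorname{rk}(T)\text{ for all }T\subseteq N\}$. We use the following standard facts~\cite{GLS,Schrijver}. With an independence oracle, one can separate over $P$ and compute a certificate for any rational point of $P$ in polynomial time. For $u\ge0$, the set $P\cap[0,u]$ is a polymatroid. A linear function is maximized over it in polynomial time by the greedy algorithm, which visits the products of positive profit in nonincreasing order of profit and raises each coordinate as far as possible.

\subsection{An FPTAS for laminar matroids}

Here the knapsack dynamic program of~\cite{DLL} extends to a tree.

\begin{proof}[Proof of Theorem~\ref{thm:matroid}\textup{(a)}]
For a laminar matroid, $P=\{z\in[0,1]^N:z(L)\le K_L\text{ for all }L\}$. Fix a band instance, and restrict $z_i$ to zero and the values $\ell_i(1+\eps)^j\le u_i$ with integer $j\ge0$. Rounding an optimum down to these options retains profit at least $V/(1+\eps)$. Give an option $z_i$ the score $\lfloor np_iz_i/(\eps\pi)\rfloor$. Total scores are at most $n^2/\eps$.

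Refine the laminar family to a binary tree with the products as leaves. For each node $T$ and each total score, store the least value of $z(T)$ among choices on $T$ that have this score and satisfy the constraints of all sets $L\subseteq T$. Every other constraint involves these choices only through $z(T)$. So a table is obtained by combining the tables of the two children and deleting entries that violate the node's own limit, if it has one.

This finds a feasible choice of maximum score in polynomial time. By \eqref{eq:pi}, its profit is at least $V/(1+\eps)-\eps\pi\ge(1-2\eps)V$. Lemma~\ref{lem:band} gives revenue at least $(1-5\eps)\OPT$, and rescaling $\eps$ completes the proof.
\end{proof}

\subsection{A $2/3$-approximation for all matroids}

For each $\tau\in\{v_1,\ldots,v_n\}$, put $u_i^\tau=\min\{1,\tau/(\alpha v_i)\}$ if $v_i\ge\tau$, and $u_i^\tau=0$ otherwise. Consider the relaxation
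\begin{equation}\label{eq:relax}
 \rho=\max_\tau\ \max\{F(w):w/v\in P\cap[0,u^\tau]\}.
\end{equation}
Each inner problem is linear-fractional. It is solvable in polynomial time by the Charnes--Cooper transformation~\cite{CC} and separation over $P$.

We have $\rho\ge\OPT$. Indeed, let $w^*$ be optimal, let $j$ be its least attractive active product, and take $\tau=v_j$. Then $w_i^*\le w_j^*/\alpha\le\tau/\alpha$ for all $i$, so $w^*/v\le u^\tau$.

\begin{lemma}[Threshold rounding]\label{lem:threshold}
Let $u\in[0,1]^N$ and $p$ be rational, and let $z$ be the greedy maximizer of $p\cdot z$ over $P\cap[0,u]$. One can compute in polynomial time a number $\theta\in[0,1]$ and a vector $y$ with $y_i\in\{0,u_i\}$ such that
\[
 \frac y{1+\theta}\in P,\qquad\frac{p\cdot y}{1+\theta}\ge\frac23\,p\cdot z.
\]
\end{lemma}

\begin{proof}
We first show that $I=\{i:0<z_i<u_i\}$ is independent. When the greedy algorithm stops raising $i\in I$, some set containing $i$ has a tight rank inequality. Tight sets stay tight, and their unions are tight by submodularity. So, just before $j\in I$ is processed, a tight set $T$ contains all earlier members of $I$. If $j$ were in the span of $T$, then $T\cup\{j\}$ would be tight and $z_j$ could not be raised. Thus no member of $I$ is spanned by the earlier ones.

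For $\theta\in[0,1]$, let $y_i^\theta=u_i$ if $z_i>0$ and $u_i-z_i\le\theta$, and let $y_i^\theta=0$ otherwise. Then
\[
 y^\theta\le z+\theta\one_I\in(1+\theta)P.
\]
Choose $\theta$ uniformly from $[0,1]$. If $z_i>0$, then $p_i>0$ and
\[
 \mathbb Ey_i^\theta=u_i(1-u_i+z_i)=z_i+(1-u_i)(u_i-z_i)\ge z_i.
\]
Hence $\mathbb E[p\cdot y^\theta]\ge p\cdot z$, while $\mathbb E[1+\theta]=3/2$. Some $\theta$ therefore satisfies $p\cdot y^\theta\ge\frac23(1+\theta)\,p\cdot z$. Lowering it to the nearest value in $\{0\}\cup\{u_i-z_i:i\in I\}$ does not change $y^\theta$, so it suffices to try these values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}\textup{(b)}]
Let $\tau$ attain \eqref{eq:relax}. Apply Lemma~\ref{lem:threshold} with $u=u^\tau$ and $p_i=(r_i-\rho)v_i$. The greedy value is at least $\rho$, because a maximizer in \eqref{eq:relax} has profit $\rho$.

Put $w_i=v_iy_i/(1+\theta)$, so that $w/v\in P$. Each positive $v_iy_i$ equals $\min\{v_i,\tau/\alpha\}$ and lies in $[\tau,\tau/\alpha]$. Hence $w$ is balanced. By \eqref{eq:lin}, $F(w)\ge\frac23\rho\ge\frac23\OPT$, and Lemma~\ref{lem:tilt} produces the policy.
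\end{proof}

\section{Conclusion}\label{sec:conclusion}

Randomized BMS with a capacity constraint on each assortment has an EPTAS, even when a cardinality limit is also imposed. Unless $\mathrm P=\mathrm{NP}$, it has no FPTAS, and a second capacity rules out a PTAS. This settles the capacity case of the question in~\cite{EFT}.

For matroids, the FPTAS of~\cite{DLL} extends to the laminar case, while transversal matroids admit no PTAS unless $\mathrm P=\mathrm{NP}$. We have not determined the best ratio for general matroids: our bounds are $2/3$ and $1-\xi$. By Appendix~\ref{app:gap}, a better guarantee would need a stronger upper bound than \eqref{eq:relax}.

\appendix
\section{Tightness of the matroid relaxation}\label{app:gap}

Take $\alpha=1$ and $m$ pairs of products, with at most one product of each pair displayed. The products of pair $j\in[m]$ have attractiveness $\kappa m/j$ and $\kappa$, and all revenues equal $1/\kappa$. At $\tau=\kappa$, the relaxation permits the values $w=\kappa$ and $w=\kappa(1-j/m)$ on pair $j$. The objective value of this point tends to $(3m-1)/2$ as $\kappa\to0$.

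A nonzero balanced vector has a common positive value $t\kappa$. If $t>1$, only the first products of pairs with $j\le m/t$ can be active. If $t\le1$, both products of pair $j$ can be active only when $t(1+j/m)\le1$, that is, when $j\le m/t-m$. In either case at most $m/t$ products are active, so $\OPT\le m$. Thus the infimum of $\OPT/\rho$ over all instances is exactly $2/3$.

\begin{thebibliography}{99}
\bibitem{CKPP}
Alberto Caprara, Hans Kellerer, Ulrich Pferschy, and David Pisinger.
Approximation algorithms for knapsack problems with cardinality constraints.
\emph{European Journal of Operational Research}, 123(2):333--345, 2000.

\bibitem{CC}
Abraham Charnes and William W. Cooper.
Programming with linear fractional functionals.
\emph{Naval Research Logistics Quarterly}, 9(3--4):181--186, 1962.

\bibitem{CK}
Chandra Chekuri and Sanjeev Khanna.
A polynomial time approximation scheme for the multiple knapsack problem.
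\emph{SIAM Journal on Computing}, 35(3):713--728, 2005.

\bibitem{CGS}
Qinyi Chen, Negin Golrezaei, and Fransisca Susan.
Fair assortment planning.
arXiv:2208.07341, 2022.

\bibitem{DLL}
Xiaotie Deng, Hanyu Li, and Chenghua Liu.
Cardinality-constrained randomized assortments with balanced market share.
arXiv:2609.35802, 2026.

\bibitem{DGZ}
Antoine D\'esir, Vineet Goyal, and Jiawei Zhang.
Capacitated assortment optimization: Hardness and approximation.
\emph{Operations Research}, 70(2):893--904, 2022.

\bibitem{EFT}
Omar El Housni, Qing Feng, and Huseyin Topaloglu.
Optimal selection with balanced market share: Static and dynamic assortment optimization.
arXiv:2507.05606, 2025.

\bibitem{FL}
Wenceslas Fernandez de la Vega and George S. Lueker.
Bin packing can be solved within $1+\varepsilon$ in linear time.
\emph{Combinatorica}, 1(4):349--355, 1981.

\bibitem{FC}
Alan M. Frieze and Michael R. B. Clarke.
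Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses.
\emph{European Journal of Operational Research}, 15(1):100--109, 1984.

\bibitem{GJ}
Michael R. Garey and David S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W. H. Freeman, 1979.

\bibitem{GLS}
Martin Gr\"otschel, L\'aszl\'o Lov\'asz, and Alexander Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{JP}
Klaus Jansen and Lorant Porkolab.
On preemptive resource constrained scheduling: Polynomial-time approximation schemes.
\emph{SIAM Journal on Discrete Mathematics}, 20(3):545--563, 2006.

\bibitem{KK}
Narendra Karmarkar and Richard M. Karp.
An efficient approximation scheme for the one-dimensional bin-packing problem.
In \emph{Proceedings of the 23rd Annual Symposium on Foundations of Computer Science}, pages 312--320, 1982.

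\bibitem{Petrank}
Erez Petrank.
The hardness of approximation: Gap location.
\emph{Computational Complexity}, 4(2):133--157, 1994.

\bibitem{Schrijver}
Alexander Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{Woeginger}
Gerhard J. Woeginger.
There is no asymptotic PTAS for two-dimensional vector packing.
\emph{Information Processing Letters}, 64(6):293--297, 1997.
\end{thebibliography}
\end{document}
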